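# Asymptotically Tight Approximation of Virtual Server Provisioning and Selection with Linear or Poolable Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Virtual Server Provisioning and Selection (VSPS) problem asks for the cheapest way to serve $N$ clients from distributed Data Centers (DCs) within a response time bound. For capacities linear in the number of servers, Xu *et al.* proved the approximation ratio $2W\ln N$, where $W=1+(K-1)\Delta$. Here $K$ is the largest distance rank that a DC must reach in an optimal solution, and $\Delta$ is the ratio of the extreme demands. Under the same assumption, we give a deterministic polynomial-time algorithm with ratio $(1+\varepsilon)(H_K+\min\{\sigma,W\})$, where $H_K\le 1+\ln K$ and $\sigma$ is the largest ratio of two positive capacity slopes of one DC. Unless P = NP, this is optimal up to an absolute constant factor for all $K\ge3$, $\Delta$ and $\sigma$. We also treat nonlinear capacities for which merging server pools loses at most a known factor $\sigma$ of capacity. For these, which include the linear ones, we obtain the ratio $(1+\varepsilon+o(1))\max\{H_K,\sigma\}$ as this maximum grows. Unless P = NP, the leading constant is optimal when $K\to\infty$ and $\sigma=o(W)$.**

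***Index Terms*—Distributed Data Centers, Server Provisioning, Approximation Algorithms, Hardness of Approximation.**

## I. Introduction

We consider a service that runs on Virtual Servers (VSs) in several DCs and receives requests from geographically scattered clients. The provider chooses the number of VSs in each DC and the routing of requests. It wants to spend as little as possible while keeping communication delay plus queueing delay below a threshold. This is the VSPS problem of Xu *et al.* [15]. Its distinctive feature is that the capacity of a DC depends on the *furthest* client it serves. One distant client shrinks the queueing delay budget of the whole DC, and so makes every nearby client more expensive.

The main theorem of [15] gives the ratio $2W\ln N$ for linear capacities, where $W=1+(K-1)\Delta$. The hardness bound in the same paper is about $\ln N$. The gap is large, since $K$ can equal $N$ and $\Delta$ is unbounded. We close it up to a constant factor with the help of a third parameter $\sigma$, which measures the capacity lost when server pools in one DC are merged. Section III gives the definitions. Our contributions are as follows, with ratios stated up to a factor $1+\varepsilon$:

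- For linear capacities we obtain the ratio $H_K+\min\{\sigma,W\}$. It is always at most $2W$, so the factor $\ln N$ disappears. For the M/M/c delay formula used in [15], it equals $H_K+1$ whatever the demands.
- We weaken the linearity assumption. The ratio $H_K+W$ only needs capacity to grow at least proportionally when a pool is replicated. The ratio $H_K+\sigma$ only needs a known bound $\sigma$ on the merging loss. Under the latter condition, a second algorithm achieves $R+O(\sqrt{R\ln(R+1)})$, where $R=\max\{H_K,\sigma\}$.
- Assuming P ≠ NP, we show that the best ratio for linear capacities is $\Theta(H_K+\min\{\sigma,W\})$ for all $K\ge3$. It is $(1\pm o(1))R$ when $K\to\infty$ and $\sigma=o(W)$. In terms of $N$ alone, linear capacities admit no ratio $N^{1-\xi}$ for any fixed $\xi>0$, even with equal demands.

We are not aware of an earlier improvement of the ratio in [15], or of an earlier superlogarithmic lower bound for VSPS.

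## II. Related Work

Rao *et al.* [10] gave a heuristic for minimizing electricity cost across DCs under M/M/c queueing. The closest work is [15], which defined VSPS for general capacity functions and reduced it to weighted set cover. That reduction charges a DC for the full demand of every client within its reach, which is the origin of the factor $W$.

Covering with soft capacities, where a set can be bought repeatedly, is closely related. Kao and Chen [5] obtained the ratio $4\ln n+2$ for weighted capacitated domination with splittable demands. Berman *et al.* [1] showed that a ratio $r$ for unweighted set cover yields $r+1.357$ under uniform soft capacities. Li and Khuller [6] allowed arbitrary nondecreasing load-dependent costs, and fractionally assigned $n-\epsilon$ of $n$ jobs at $1+\ln(n/\epsilon)$ times the optimal cost.

We use several known techniques. Replacing a soft capacity by an opening cost and a price per unit of load is due to Jain and Vazirani [4] and Mahdian *et al.* [8]. Young [16] rounded the non-metric facility location relaxation so that only the opening cost loses a harmonic factor. Our Lemma 4 is a form of his result. Section V uses filtering [7], rounding with alteration [12] and pessimistic estimators [9]. The hardness proof uses the implication cycles of Tovey [13] and the conflict graph of Feige *et al.* [3].

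Our work differs from these in three respects. 1) In [1], [5], [6], serving one client does not change the capacity that another consumes. Running a soft-capacity algorithm as a black box and then merging pools gives $O(\sigma\ln N)$. We replace this product by a sum, and then by a maximum. 2) Our dependence on $W$ is additive, while in [15] it multiplies a logarithm. 3) We prove that the dependence on $\sigma$ and $W$ is necessary.

## III. Problem Formulation

There are $N$ clients with demands $d_i>0$, and $M$ DCs with costs $c_j>0$ per VS. Write $d(Y)=\sum_{i\in Y}d_i$. DC $j$ orders the clients by their communication delays $t_{ij}$, and $S_{kj}$ is the set of its first $k$ clients. The capacity $C_{kj}^m\ge0$ is the largest arrival rate that $m$ VSs in DC $j$ can handle while meeting the response time threshold $T$ for all of $S_{kj}$. It is nondecreasing in $m$.

*Definition 1 (VSPS [15]):* Each DC $j$ either stays idle or takes a configuration $(k_j,m_j)$ of positive integers. Rates $\lambda_{ij}\ge0$ must satisfy $\sum_j\lambda_{ij}=d_i$. An idle DC receives nothing. An active DC receives requests only from $S_{k_jj}$, at a total rate of at most $C_{k_jj}^{m_j}$. The goal is to minimize the sum of $c_jm_j$ over the active DCs.

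We consider feasible instances with rational data and capacities computable in polynomial time. As in [15], the number of VSs is not capped, but we know integers $M_j$ such that $m_j\le M_j$ in every optimal solution. Let OPT be the optimal cost, and let $K$ be the least value of $\max_jk_j$ over optimal solutions. Put

$$\Delta=\frac{\max_i d_i}{\min_i d_i},\qquad W_\kappa=1+(\kappa-1)\Delta,\qquad W=W_K,\qquad H_\kappa=\sum_{l=1}^{\kappa}\frac1l .$$

*Definition 2:* The capacities are

1) *linear* if $C_{kj}^m=\max\{0,\alpha_{kj}m-\beta_{kj}\}$ with $\alpha_{kj},\beta_{kj}\ge0$;
2) *scalable* if $C_{kj}^{nm}\ge nC_{kj}^m$ for all $j,k,m$ and all integers $n\ge1$;
3) *$\sigma$-poolable*, for $\sigma\ge1$, if every nonempty list $(k_1,m_1),\dots,(k_n,m_n)$ of positive-capacity configurations of one DC $j$, with repetitions allowed, satisfies

$$C_{kj}^{m_1+\dots+m_n}\ \ge\ \frac1\sigma\sum_{l=1}^nC_{k_lj}^{m_l},\qquad\text{where }k=\max_lk_l. \tag{1}$$

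The first condition is the hypothesis of [15, Theorem 1]. The other two are weaker.

*Lemma 1:* (a) Linear capacities are scalable. They are also $\sigma$-poolable, where $\sigma$ is the largest ratio $\alpha_{kj}/\alpha_{k'j}$ of two positive slopes of one DC.

(b) Suppose that every positive capacity satisfies $\phi\mu_jm\le C_{kj}^m\le\mu_jm$, where $\mu_j$ is the service rate of a VS and $\phi>0$. Then the capacities are $(1/\phi)$-poolable.

*Proof:* (a) Scalability follows from $\alpha nm-\beta\ge n(\alpha m-\beta)$. For (1), assume $k_1=k$. The left side equals $C_{kj}^{m_1}+\sum_{l>1}\alpha_{kj}m_l$, and $\alpha_{kj}m_l\ge\alpha_{k_lj}m_l/\sigma\ge C_{k_lj}^{m_l}/\sigma$.

(b) The left side of (1) is positive by monotonicity in $m$. It is therefore at least $\phi\mu_j\sum_lm_l\ge\phi\sum_lC_{k_lj}^{m_l}$. ■

Part (b) applies to any queueing model or measured profile in which every usable configuration can run at utilization at least $\phi$.

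Next we formulate a Linear Programming (LP) relaxation. Fix a rational $\varepsilon\in(0,1]$ and let

$$\Gamma_j=\{\min(M_j,\lfloor(1+\varepsilon)^l\rfloor): l=0,1,\dots\}.$$

This set has $O(1+\varepsilon^{-1}\log M_j)$ elements. It meets $[m,(1+\varepsilon)m]$ for every positive integer $m\le M_j$: take the least $l$ with $(1+\varepsilon)^l\ge m$.

Given a guess $\kappa$ for $K$, an *option* is a triple $o=(j,k,m)$ with $k\le\kappa$, $m\in\Gamma_j$ and $C_{kj}^m>0$. Its client set, cost, capacity and unit price are

$$S_o=S_{kj},\qquad w_o=c_jm,\qquad u_o=C_{kj}^m,\qquad p_o=w_o/u_o.$$

The decision variables are:

1) $y_o$, the extent to which option $o$ is bought;
2) $x_{io}$, the fraction of demand $d_i$ sent to $o$, which is fixed at $0$ if $i\notin S_o$.

VSPS-LP($\kappa$):

$$\min\ \sum_ow_oy_o$$

subject to

$$\sum_ox_{io}=1\quad\text{for all }i, \tag{2}$$

$$\sum_id_ix_{io}\le u_oy_o\quad\text{for all }o, \tag{3}$$

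$$0\le x_{io}\le y_o\le1\quad\text{for all }i,o. \tag{4}$$

Constraints (2) route all demand, (3) enforce capacity, and (4) let a client use an option only as far as it is bought. A DC may buy several options. Let $L$ denote the optimal value.

*Lemma 2:* VSPS-LP($K$) is feasible, and its value satisfies $L\le(1+\varepsilon)\mathrm{OPT}$.

*Proof:* Take an optimal solution with $\max_jk_j=K$. Each active DC carries load, so its capacity is positive. Round $m_j$ up to the next element of $\Gamma_j$. For the resulting option $o$, set $y_o=1$ and $x_{io}=\lambda_{ij}/d_i$. Set all other variables to zero. ■

## IV. Optimization Framework

Both of our algorithms run the following three steps for each $\kappa=1,\dots,N$ and return the cheapest result. Every completed run yields a feasible solution, so it suffices to bound the cost for $\kappa=K$.

**Algorithm 1** Round-and-Merge($\kappa$)

- **Step 1** Solve VSPS-LP($\kappa$), abandoning this run if it is infeasible. Delete the options with $y_o=0$.
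- **Step 2** Use the LP solution to distribute the demands among the options.
- **Step 3** In each DC, replace the options used by a single configuration.

For the solution found in Step 1, define $v_i=\sum_ox_{io}d_ip_o$ and $f_i=\sum_ox_{io}w_o$. Constraints (3) and (4), together with $|S_o|\le\kappa$, give

$$\sum_iv_i\le L,\qquad\sum_if_i\le\kappa L. \tag{5}$$

For poolable capacities, Step 3 is carried out by the next lemma.

*Lemma 3:* Let the capacities be $\sigma$-poolable. Suppose that all demand is distributed among options, and that option $o$ receives a load of at most $n_ou_o/\sigma$, all of it from $S_o$, where $n_o\ge0$ is an integer. Then we can construct a feasible solution of cost $\sum_ow_on_o$.

*Proof:* For each DC, list every option $o$ of that DC $n_o$ times. If the list is nonempty, give the DC the largest $k$ in the list and the sum of the VS counts. The sets $S_{kj}$ are nested, so all clients sent to the DC are within reach. By (1), its capacity is at least its load. ■

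### A. Approximation Algorithm

The first algorithm charges a client $\rho$ times the unit price of its option. The surcharge pays for Step 3. We take $\rho=\sigma$ in the poolable case and $\rho=W_\kappa$ in the scalable case. Write $z^+=\max\{z,0\}$.

**Algorithm 2** VSPS-Surcharge($\kappa,\rho$)

- **Step 1** Perform Step 1 of Algorithm 1. Set $U:=\{1,\dots,N\}$.
- **Step 2** While $U\ne\emptyset$:
  - for each $i\in U$, set $\pi_i:=\rho v_i+\sum_{o:\,i\in S_o}w_oy_o/|S_o\cap U|$;
  - choose an option $o$ with $\sum_{i\in S_o\cap U}(\pi_i-\rho d_ip_o)^+\ge w_o$;
  - set $Y:=\{i\in S_o\cap U:\pi_i>\rho d_ip_o\}$ and send all demand of $Y$ to $o$;
  - record the pair $(o,Y)$ with multiplicity $\lceil\rho\, d(Y)/u_o\rceil$, and set $U:=U\setminus Y$.
- **Step 3** In the poolable case, apply Lemma 3, with $n_o$ the total multiplicity recorded for $o$. In the scalable case, for each DC $j$ that is used, take a recorded pair whose option $(j,k,m)$ has the largest $k$. If its multiplicity is $n$, give DC $j$ the configuration $(k,nm)$.

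Step 2 is a deterministic form of the rounding in [16]. We include its analysis for completeness.

*Lemma 4:* Step 2 always finds an option and ends within $N$ iterations. The recorded pairs satisfy

$$\sum_{(o,Y)}\big(w_o+\rho p_od(Y)\big)\le(H_\kappa+\rho)L.$$

*Proof:* Fix $U\neq\emptyset$, and let $O$ be the set of options whose client sets meet $U$. By (4) and (2),

$$\begin{aligned}\sum_{o\in O}y_o\sum_{i\in S_o\cap U}(\pi_i-\rho d_ip_o)^+&\ge\sum_{i\in U}\sum_ox_{io}(\pi_i-\rho d_ip_o)\\&=\sum_{i\in U}(\pi_i-\rho v_i)=\sum_{o\in O}y_ow_o.\end{aligned}$$

Hence some $o\in O$ qualifies. Its set $Y$ is nonempty because $w_o>0$.

Define $\Psi(U)=\sum_ow_oy_oH_{|S_o\cap U|}+\rho\sum_{i\in U}v_i$, with $H_0=0$. We have $H_n-H_{n-l}\ge l/n$ whenever $0\le l\le n$ and $n\ge1$. Together with the choice of $o$, this gives

$$w_o+\rho p_od(Y)\le\sum_{i\in Y}\pi_i\le\Psi(U)-\Psi(U\setminus Y).$$

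Now sum over the iterations. The final value of $\Psi$ is $0$, and by (5) its initial value is at most $(H_\kappa+\rho)L$. ■

*Theorem 1:* VSPS-Surcharge is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. Its approximation ratio is at most

(a) $(1+\varepsilon)(H_K+\sigma)$ if the capacities are $\sigma$-poolable and $\sigma$ is given;

(b) $(1+\varepsilon)(H_K+W)$ if the capacities are scalable.

For linear capacities, with $\sigma$ as in Lemma 1(a), the cheaper of the two outputs has ratio at most

$$(1+\varepsilon)\big(H_K+\min\{\sigma,\ 1+(K-1)\Delta\}\big).$$

*Proof:* The multiplicity $n$ of a recorded pair $(o,Y)$ satisfies

$$nw_o\le w_o+\rho p_od(Y),\qquad nu_o\ge\rho\, d(Y). \tag{6}$$

In case (a), the second inequality shows that Lemma 3 applies. By the first inequality and Lemma 4, the cost is at most $(H_\kappa+\sigma)L$.

In case (b), let $(o,Y)$ be the pair chosen for DC $j$ in Step 3, with $o=(j,k,m)$ and multiplicity $n$. Every client sent to DC $j$, through any of its options, belongs to $S_{kj}$. Pick any $i\in Y$. The load of the DC is at most

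$$d(S_{kj})\le d_i+(\kappa-1)\Delta d_i\le W_\kappa\,d(Y)\le nu_o\le C_{kj}^{nm}.$$

So the solution is feasible. DC $j$ costs $nw_o$, and different DCs use different pairs. By (6) and Lemma 4, the total cost is at most $(H_\kappa+W_\kappa)L$.

Lemma 2 now gives (a) and (b), and Lemma 1(a) gives the claim for linear capacities.

For the running time, let $\Gamma=\max_j|\Gamma_j|$. Each of the $N$ runs solves one LP with $O(MN^2\Gamma)$ variables and constraints. It then performs $O(MN^3\Gamma)$ arithmetic operations on numbers of polynomial length. ■

If the $M_j$ are polynomially bounded, we may take $\Gamma_j=\{1,\dots,M_j\}$ and drop the factor $1+\varepsilon$ throughout the paper.

Since $H_K\le K\le W$, the ratio for linear capacities never exceeds $(1+\varepsilon)2W$, compared with $2W\ln N$ in [15]. Under the M/M/c delay formula $1/(m\mu_j-\lambda)$ used there, all positive slopes of DC $j$ equal $\mu_j$. Then $\sigma=1$ and the ratio is $(1+\varepsilon)(H_K+1)$.

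Unequal slopes also arise naturally. In the *separate-queue model*, each VS is an M/M/1 queue and requests are spread uniformly at random, so the queueing delay is $1/(\mu_j-\lambda/m)$. If the $k$th client of DC $j$ has communication delay $t<T$, then

$$C_{kj}^m=m\Big(\mu_j-\frac1{T-t}\Big)^+, \tag{7}$$

and the capacity is zero if $t\ge T$. The next subsection shows that this model is very hard to approximate. A slightly larger threshold removes the difficulty.

*Corollary 1:* In the separate-queue model, for any rational $\xi>0$, we can find in polynomial time a solution that meets the threshold $(1+\xi)T$ and costs at most $(1+\varepsilon)(H_K+1+1/\xi)\mathrm{OPT}$. Here $K$ and OPT refer to the threshold $T$.

*Proof:* Form the options for the threshold $T$. By (7), each has $u_o\le\mu_jm$ and $T-t>1/\mu_j$. Thus $(1+\xi)T-t>(1+\xi)/\mu_j$, and under the larger threshold its client set has slope at least $\mu_j\xi/(1+\xi)$. So (1) holds with $\sigma=1+1/\xi$ when its left side is evaluated at the larger threshold. The proof of Theorem 1(a) uses (1) only to verify the final capacities in Lemma 3. ■

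### B. Hardness of Approximation

In this subsection, an integer $K$ and rationals $\Delta,\sigma\ge1$ are prescribed bounds, and $W=1+(K-1)\Delta$. Let $\mathcal I(K,\Delta,\sigma)$ be the class of feasible instances in which:

1) all $c_j$ equal $1$ and all demands lie in $[1,\Delta]$;
2) $C_{kj}^m=\alpha_{kj}m$, where $\alpha_{kj}$ is nonincreasing in $k$ and is zero for $k>K$;
3) any two positive slopes are within a factor $\sigma$ of each other.

Our upper bounds hold on this class with these values of the parameters.

Every instance in the class occurs in the separate-queue model. Take $T=3$ and the common service rate $\mu=1+\max_{k,j}\alpha_{kj}$. Give the $k$th client of DC $j$ the delay $3-1/(\mu-\alpha_{kj})$ if $\alpha_{kj}>0$, and the delay $4$ otherwise. All delays lie in $[2,4]$, so they are also consistent with the triangle inequality.

*Theorem 2:* Assume P ≠ NP.

(a) There is an absolute constant $c>0$ such that, for all $K\ge3$ and $\Delta,\sigma\ge1$, no polynomial-time algorithm has ratio below $c\,(H_K+\min\{\sigma,W\})$ on $\mathcal I(K,\Delta,\sigma)$.

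(b) For every $\xi>0$ there are $K_0$ and $\delta>0$ such that, whenever $K\ge K_0$ and $\sigma\le\delta W$, no polynomial-time algorithm has ratio below $(1-\xi)\max\{H_K,\sigma\}$ on $\mathcal I(K,\Delta,\sigma)$.

(c) For every $\xi>0$, VSPS with linear capacities has no polynomial-time $N^{1-\xi}$-approximation, even with unit demands and unit VS costs.

We use three published results.

- **F1** [14]. For all large $K$, set cover with sets of size at most $K$ is NP-hard to approximate within $\ln K-O(\ln\ln K)$.
- **F2** [2]. Consider 3CNF formulas with three distinct variables per clause and exactly five occurrences per variable. For some $\xi_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\xi_0$ fraction of the clauses.
- **F3** (F2 with parallel repetition [11]; see [2]). For every $\zeta>0$ there is a $D$ with the following property. Consider systems of individually satisfiable two-variable constraints, in which each variable has at most $D$ values and occurs in at most $D$ constraints. It is NP-hard to distinguish satisfiable systems from those in which every assignment satisfies at most a $\zeta$ fraction of the constraints.

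F2 and F3 enter through a common reduction. An *$(a,b,h)$-system* consists of a finite set $V$ and families $\mathcal A\neq\emptyset$ and $\mathcal B$ of nonempty subsets of $V$. Each element lies in at most $a$ members of $\mathcal A$ and at most $b$ members of $\mathcal B$, and $|\mathcal B|\le h|\mathcal A|$. A *transversal* is a subset of $V$ that meets every member of $\mathcal B$. The system is *free* if some transversal contains no member of $\mathcal A$. It is *$\gamma$-blocked* if every transversal contains at least $\gamma|\mathcal A|$ members of $\mathcal A$.

*Lemma 5:* Let $K\ge a+b$. From an $(a,b,h)$-system we can construct an instance of $\mathcal I(K,\Delta,\sigma)$ and a number $P>0$ such that $\mathrm{OPT}\le P$ if the system is free, and

$$\mathrm{OPT}\ge\frac{\gamma}{1/\sigma+h(2a+b)/W}\;P \tag{8}$$

if it is $\gamma$-blocked. The instance has $g|\mathcal A|+|\mathcal B|$ clients, where $g=\lfloor(K-b)/a\rfloor$. The construction takes time polynomial in the input size and $K$.

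*Proof:* Create a DC for each element of $V$. For each $A\in\mathcal A$, create $g$ *near* clients of demand $\Delta$, which can use exactly the DCs in $A$. For each $B\in\mathcal B$, create one *far* client of demand $1$, which can use exactly the DCs in $B$.

Each DC lists its near clients first, then its far clients, then all other clients. The first two groups contain at most $ag+b\le K$ clients. Choose a positive integer $Q$ for which $Q\Delta/\sigma$ is an integer. Set $\alpha_{kj}$ to $\sigma/Q$, $1/Q$ or $0$, according as the $k$th client of DC $j$ is in the first, second or third group. Put

$$P=Q\big(|\mathcal B|+g\Delta|\mathcal A|/\sigma\big).$$

Suppose a transversal $X$ contains no member of $\mathcal A$. Send the far client of each $B$ to a DC in $B\cap X$, and the near clients of each $A$ to a DC in $A\setminus X$. No DC serves both kinds. So $Q$ VSs per far client and $Q\Delta/\sigma$ VSs per near client suffice, at total cost $P$.

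Now suppose the system is $\gamma$-blocked, and take any feasible solution. The DCs that receive positive load from a far client form a transversal $X$. Each of them runs at slope $1/Q$. If $A\subseteq X$, the near clients of $A$ are served entirely within $X$. Hence the cost is at least $\gamma Qg\Delta|\mathcal A|$, which is at least $\gamma P/(1/\sigma+h/(g\Delta))$.

Finally, $g\ge1$ gives $K<(g+1)a+b\le g(2a+b)$. Therefore $g\Delta\ge K\Delta/(2a+b)\ge W/(2a+b)$, and (8) follows. ■

*Proof of Theorem 2:* We begin with the logarithmic term. Given a set cover instance with sets of size at most $K$, create a unit-demand client for each element and a DC for each set. A DC lists its own elements first, with slope $K$, and has slope $0$ afterwards. One VS serves a whole set, and the active DCs of any solution form a cover. By F1, the best ratio on $\mathcal I(K,\Delta,\sigma)$ is at least

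$$\max\{1,\ \ln K-O(\ln\ln K)\}. \tag{9}$$

(a) Take a formula from F2 with $n$ clauses. Replace the five occurrences of each variable $z$ by new variables $z_1,\dots,z_5$, and add the clauses $\neg z_l\vee z_{l+1}$, with indices modulo $5$. The new formula has $3n$ variables and $4n$ clauses, and each literal occurs at most twice. It is satisfiable if the original formula is.

Suppose an assignment falsifies $n_1$ of the renamed clauses and $n_2$ of the added ones. At most $n_2$ original variables have copies that disagree. Setting $z:=z_1$ for every $z$ thus falsifies at most $n_1+5n_2$ original clauses. In the negative case of F2, it follows that $n_1+n_2\ge\xi_0n/5$. This is a fraction $\gamma=\xi_0/20$ of the new clauses.

Let $V$ be the set of literals, $\mathcal A$ the family of clauses, and $\mathcal B$ the family of complementary pairs of literals. This is a $(2,1,1)$-system. If the formula is satisfiable, the false literals of a satisfying assignment show that the system is free. Every transversal includes the false literals of some assignment, so in the negative case the system is $\gamma$-blocked. For $K\ge3$, Lemma 5 gives an NP-hard gap of at least

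$$\frac{\gamma}{1/\sigma+5/W}\ \ge\ \frac\gamma6\min\{\sigma,W\}. \tag{10}$$

The bound (9) is $\Omega(H_K)$, and the larger of (9) and (10) is at least their average. This proves (a).

(b) We may assume $\xi<1$. Apply F3 with $\zeta=\xi/2$. Let $V$ consist of all pairs formed by a constraint and a satisfying assignment of its two variables. For each constraint, put the set of its pairs in $\mathcal A$. Let $\mathcal B$ consist of the two-element subsets of $V$ whose members disagree on a common variable. This is a $(1,b,h)$-system with $b=2D^3$ and $h=2D^5$.

A set $X$ is a transversal exactly when the elements of $V\setminus X$ are pairwise consistent. If a satisfying assignment exists, take its restrictions to the constraints as $V\setminus X$. This shows that the system is free. In the negative case, let $X$ be any transversal. The elements of $V\setminus X$ extend to a global assignment, so they meet at most $\zeta|\mathcal A|$ members of $\mathcal A$. The system is therefore $(1-\zeta)$-blocked.

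Set $\delta=\zeta/(h(2+b))$. For $K\ge1+b$ and $\sigma\le\delta W$, the gap in (8) is at least $(1-\zeta)\sigma/(1+\zeta)\ge(1-\xi)\sigma$. For large $K$, the bound (9) is at least $(1-\xi)H_K$. This proves (b).

(c) Use the system from (a), and write $n'=|\mathcal A|$. Fix an integer $l>1/\xi$. Take $\Delta=1$ and $\sigma=K=2(n')^l+1$, so that $W=K$ and $g=(n')^l$. The reduction takes polynomial time, and $N\le2(n')^{l+1}$. By (10), the gap is at least $\gamma(n')^l/3$. Since $(l+1)(1-\xi)<l$, this exceeds $N^{1-\xi}$ for all large $n'$. Smaller formulas can be decided directly. ■

## V. Joint Algorithm

VSPS-Surcharge pays $H_K$ to reach all clients, and a further $\sigma$ to make up for the merging loss. When the two terms are close, their sum is about twice the bound of Theorem 2(b). We now let the same VSs serve both purposes. We buy slightly more than $\max\{H_\kappa,\sigma\}$ times the LP solution and spread each client over many of the purchased copies. Each copy is then loaded lightly enough to survive merging.

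For a guess $\kappa$, set $r=\lceil\max\{H_\kappa,\sigma\}\rceil$ and $\tau=r+1$. Let $s$ be the least positive integer with $s^2\ge6(\tau+s)\lceil\log_2\tau\rceil$, so that $s=O(\sqrt{\tau\ln\tau})$. Put

$$\theta=\tau+s,\qquad\eta=s/\theta,\qquad q_{io}=x_{io}/y_o\in[0,1],\qquad G_i=\{o: i\in S_o,\ d_ip_o\le\tau v_i\}.$$

For a vector $\mathbf n=\langle n_o\rangle$ of nonnegative integers, define

$$\Phi(\mathbf n)=\sum_ow_on_o+\sum_i\frac{\tau^3v_i}{(1-\eta)^{\tau}}\prod_o(1-\eta q_{io})^{n_o}+\sum_i(f_i+rv_i)\prod_{o\in G_i}\mathbf 1[n_o=0].$$

**Algorithm 3** VSPS-Spread($\kappa,\sigma$)

- **Step 1** Perform Step 1 of Algorithm 1.
- **Step 2** Find $\mathbf n$ with $\Phi(\mathbf n)\le(\theta+3)L$, and buy $n_o$ copies of each option $o$. Let $Z_i=\sum_oq_{io}n_o$. Route each client $i$ by the first rule that applies:
  1. If $Z_i\ge\tau$, send $d_iq_{io}n_o/Z_i$ to each option $o$.
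  2. If some $o\in G_i$ has $n_o\ge1$, send all of $d_i$ to one such $o$.
  3. Choose $o$ with $i\in S_o$ that minimizes $w_o+rd_ip_o$. Send all of $d_i$ to $o$, and buy $\lceil rd_i/u_o\rceil$ further copies of it.

  Finally, let $E_o$ be the load sent to $o$ by Rule 2, and buy $n'_o=\lfloor r\tau E_o/u_o\rfloor$ further copies of $o$.
- **Step 3** Apply Lemma 3 to all copies bought.

Throughout, $n_o$ counts only the initial copies.

*Theorem 3:* Suppose the capacities are $\sigma$-poolable and $\sigma$ is given. Let $R=\max\{H_K,\sigma\}$. There is a deterministic algorithm, with running time polynomial in the input size and $1/\varepsilon$, whose approximation ratio is at most

$$(1+\varepsilon)\Big(R+O\big(\sqrt{R\ln(R+1)}\big)\Big).$$

*Proof:* If $\sigma>H_N^2$, Theorem 1(a) already gives the ratio $(1+\varepsilon)(R+\sqrt R)$. Assume therefore that $\sigma\le H_N^2$, and use VSPS-Spread. We show that its output is feasible, that it costs at most $\Phi(\mathbf n)$, and that a suitable $\mathbf n$ can be found.

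*Feasibility.* By (3), Rule 1 sends option $o$ a load of at most $(n_o/\tau)\sum_id_iq_{io}\le n_ou_o/\tau$. The definition of $n'_o$ gives $E_o\le(n'_o+1)u_o/(r\tau)$. If $E_o>0$, then $n_o\ge1$. So in every case $E_o\le(n'_o+n_o)u_o/(r\tau)$. Since $1/\tau+1/(r\tau)=1/r$, Rules 1 and 2 together send $o$ at most

$$\frac{n_ou_o}{\tau}+\frac{(n_o+n'_o)u_o}{r\tau}\le\frac{(n_o+n'_o)u_o}{r}.$$

A client routed by Rule 3 sends at most $u_o/r$ per copy bought for it. As $r\ge\sigma$, Lemma 3 applies.

*Cost.* The initial copies cost the first term of $\Phi$.

The $n'_o$ copies cost at most $\sum_or\tau p_oE_o$. By the definition of $G_i$, a client $i$ routed by Rule 2 contributes at most $r\tau^2v_i\le\tau^3v_i$ to this sum. Such a client has $Z_i<\tau$. By convexity, $1-\eta q\ge(1-\eta)^q$ for $q\in[0,1]$, and so

$$\prod_o(1-\eta q_{io})^{n_o}\ge(1-\eta)^{Z_i}\ge(1-\eta)^\tau.$$

Hence the second term of $\Phi$ pays for these copies.

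The copies bought for a client $i$ by Rule 3 cost at most the minimum of $w_o+rd_ip_o$ over the options with $i\in S_o$. This is at most the average with weights $x_{io}$, which is $f_i+rv_i$. Rule 3 applies only if $n_o=0$ for all $o\in G_i$, so the third term of $\Phi$ pays for these copies.

*Choice of $\mathbf n$.* Round each $\theta y_o$ independently, down or up, to an integer $n_o$ with mean $\theta y_o$. For $z\in[0,1]$, with the convention $0^0=1$,

$$\mathbb E(1-z)^{n_o}=(1-z)^{\lfloor\theta y_o\rfloor}\big(1-z(\theta y_o-\lfloor\theta y_o\rfloor)\big)\le e^{-z\theta y_o}. \tag{11}$$

The first term of $\Phi$ has mean $\theta L$.

For the second term, note that $\sum_oq_{io}y_o=1$ and $\tau=(1-\eta)\theta$. Using (11) and the inequality $\eta+(1-\eta)\ln(1-\eta)\ge\eta^2/2$, we get

$$(1-\eta)^{-\tau}\,\mathbb E\prod_o(1-\eta q_{io})^{n_o}\le(1-\eta)^{-\tau}e^{-\eta\theta}\le e^{-\theta\eta^2/2}=e^{-s^2/(2\theta)}\le\tau^{-3}.$$

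By (5), the second term has mean at most $L$.

For the third term, Markov's inequality gives $\sum_{o\notin G_i}x_{io}\le1/\tau$. By (2) and (4), it follows that $\sum_{o\in G_i}y_o\ge r/\tau$. By (11) with $z=1$, the probability that $n_o=0$ for all $o\in G_i$ is at most $e^{-\theta r/\tau}\le e^{-r}$. By (5) and $r\ge\ln\kappa$, the third term has mean at most $(\kappa+r)e^{-r}L\le2L$.

Thus $\mathbb E\Phi\le(\theta+3)L$. Fix the $n_o$ one at a time, always choosing a value that does not increase the conditional expectation of $\Phi$. Each summand of $\Phi$ is a product of functions of single coordinates, so these expectations can be computed exactly. All exponents are at most $\theta=O(H_N^2)$, so the rational numbers involved have polynomial length.

For $\kappa=K$, the resulting cost is at most $(r+s+4)L$, where $r\le R+1$ and $s=O(\sqrt{R\ln(R+1)})$. Lemma 2 completes the proof. ■

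By Lemma 1(a), Theorem 3 applies to $\mathcal I(K,\Delta,\sigma)$. Together with Theorem 2(b), it shows that, unless P = NP, the best polynomial-time ratio on this class is $(1\pm o(1))\max\{H_K,\sigma\}$ when $K\to\infty$ and $\sigma=o(W)$.

## VI. Conclusions

For VSPS with linear capacities, we lowered the approximation ratio from $2W\ln N$ to $(1+\varepsilon)(H_K+\min\{\sigma,W\})$. Unless P = NP, this is optimal up to a constant factor whenever $K\ge3$. The bound in $W$ extends to scalable capacities, and the bound in $\sigma$ to $\sigma$-poolable ones. For the latter, we also determined the leading constant when $K\to\infty$ and $\sigma=o(W)$. The best constant remains open when $\sigma$ is comparable to $W$ or larger.

## References

[1] P. Berman, M. Karpinski and A. Lingas, Exact and approximation algorithms for geometric and capacitated set cover problems with applications, *arXiv:0904.2310*, 2009.

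[2] U. Feige, A threshold of ln n for approximating set cover, *J. ACM*, Vol. 45, No. 4, 1998, pp. 634–652.

[3] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM*, Vol. 43, No. 2, 1996, pp. 268–292.

[4] K. Jain and V. V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, Vol. 48, No. 2, 2001, pp. 274–296.

[5] M.-J. Kao and H.-L. Chen, Approximation algorithms for the capacitated domination problem, *arXiv:1004.2839*, 2010.

[6] J. Li and S. Khuller, Generalized machine activation problems, *Proceedings of ACM-SIAM SODA'2011*.

[7] J.-H. Lin and J. S. Vitter, ε-approximations with minimum packing constraint violation, *Proceedings of ACM STOC'1992*.

[8] M. Mahdian, Y. Ye and J. Zhang, Approximation algorithms for metric facility location problems, *SIAM J. Computing*, Vol. 36, No. 2, 2006, pp. 411–432.

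[9] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *J. Computer and System Sciences*, Vol. 37, No. 2, 1988, pp. 130–143.

[10] L. Rao, X. Liu, L. Xie and W. Liu, Minimizing electricity cost: optimization of distributed Internet data centers in a multi-electricity-market environment, *Proceedings of IEEE Infocom'2010*.

[11] R. Raz, A parallel repetition theorem, *SIAM J. Computing*, Vol. 27, No. 3, 1998, pp. 763–803.

[12] A. Srinivasan, New approaches to covering and packing problems, *Proceedings of ACM-SIAM SODA'2001*.

[13] C. A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Applied Mathematics*, Vol. 8, No. 1, 1984, pp. 85–89.

[14] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proceedings of ACM STOC'2001*, pp. 453–461.

[15] J. Xu, J. Tang, B. Mumey, W. Zhang, K. Kwiat and C. Kamhoua, Cost-efficient virtual server provisioning and selection in distributed data centers, *Proceedings of IEEE ICC'2015*.

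[16] N. E. Young, K-medians, facility location, and the Chernoff-Wald bound, *Proceedings of ACM-SIAM SODA'2000*; *arXiv:cs/0205047*.
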